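# The Exact Trade-off between $l_2$ Loss and Worst-Case MSE in Locally Differentially Private Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private Count-Mean Sketch needs one hash range to minimize the $l_2$ loss and another to minimize the worst-case mean squared error (MSE) of a single value. This paper asks whether every locally differentially private protocol faces this choice. For large dictionaries and every $\epsilon$, we determine all pairs of asymptotic losses that interactive protocols can achieve, with exact constants. Both losses can be minimized together if and only if $\epsilon\le\epsilon^*\approx3.08$, where $e^{\epsilon^*}$ is the positive root of an explicit quartic. An unbiased two-round sketch, in which each client reports once, attains the whole trade-off. In one round, the choice is unavoidable for every $\epsilon$, and the known worst-case MSE is optimal. The second round strictly improves that MSE for every $\epsilon$, by a factor that tends to two as $\epsilon$ grows.

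## 1. Introduction

Under local differential privacy (LDP), $n$ clients each hold a value from a dictionary of size $d$, and a server estimates the frequencies from randomized reports. The $l_2$ loss adds up the mean squared errors of all values. The worst-case MSE, written $\widehat{MSE}$, takes the largest of them.

Pan [1] optimized the Count-Mean Sketch with randomized response (CMS+RR) for each loss. Write $\beta=e^\epsilon$ and $\lambda=\beta-1$. With hash range $m$, the two optima for large $d$ are

$$m=1+\beta:\qquad \frac{l_2}{d}\approx\frac{4\beta}{\lambda^2n},\qquad \widehat{MSE}=\frac{(\beta+1)^2}{\lambda^2n},$$

$$m=1+\sqrt\beta:\qquad \frac{l_2}{d}=\widehat{MSE}=\frac{\sqrt\beta}{(\sqrt\beta-1)^2\,n}.$$

Pan therefore advises the analyst to pick one objective in advance. Is this conflict caused by the sketch, or by privacy itself?

We show that the answer depends on $\epsilon$. For $L\le M$, the losses $l_2\approx dL/(\lambda^2n)$ and $\widehat{MSE}\approx M/(\lambda^2n)$ can be guaranteed together exactly when

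$$L\ge4\beta\quad\text{and}\quad \sigma^2L+kM\ge k(k\sigma+\beta)\ \text{ for all }\sigma\in[0,\lambda],\ \text{ where }k=\sigma+\beta+1.\tag{1}$$

For $\epsilon\le\epsilon^*\approx3.08$, this allows $L=M=4\beta$. Every value in every dataset is then estimated as precisely as the $l_2$ lower bound permits for an average value. Above $\epsilon^*$, a dataset with one frequent value and many rare ones makes this impossible in any number of rounds.

Section 3 constructs the two-round sketch. Section 4 proves that (1) is necessary and derives the threshold. Section 5 shows that one round is insufficient and compares the resulting constants.

### 1.1 Previous Work

RAPPOR [2], the private CMS [3] and local hashing [4] have per-value errors that do not grow with $d$. The optimal one-round $l_2$ constant is known from Ye and Barg [5], and Pan [6] studies it for finite datasets.

The smallest worst-case MSE we know of for large dictionaries is the one displayed above, shared by symmetric RAPPOR and the sketch of [1]. Huang et al. [7] obtain the same order, $e^{-\epsilon/2}/n$ for large $\epsilon$, and prove a lower bound of order $e^{-\epsilon}/n$. Our results close this gap for large $n$ and $d$, including the constant. Canonne and Gentle [8] study the expected maximum error, which is a different loss.

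Several of our tools are borrowed:

- Choosing a mechanism from a pilot estimate follows Steinberger [9], who treats efficient estimation of a scalar parameter.
- Reserving buckets for frequent values is familiar from non-private sketches [10].
- Our random buckets use dependent thinning in the spirit of Matérn [11].
- The lower bounds use the staircase decomposition of Kairouz et al. [12] and the van Trees inequality [13]. Barnes et al. [14] applied the latter approach to interactive LDP.

The main new ingredients are a sketch that meets (1) for every frequency vector and an identity that certifies its optimality.

## 2. Background

### 2.1 Local Differential Privacy (LDP)

A mechanism $Q$ is $\epsilon$-LDP if $Q(z|y)\le\beta Q(z|y')$ for all inputs $y,y'$ and outputs $z$.

In a *protocol*, the clients and the server exchange finitely many messages from countable sets. They use public coins, which include the server's coins, and the clients also have independent private coins. Clients may speak repeatedly and in an adaptive order.

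**Definition 2.1.** A protocol is $\epsilon$-LDP if, for each setting of the public coins, changing one client's value changes the probability of any transcript by a factor of at most $\beta$. It has *one round* if each client sends one message that depends only on its own value and the coins.

Throughout, $\epsilon>0$ is fixed and all protocols are $\epsilon$-LDP.

### 2.2 Frequency Estimation

For a dataset $\mathbf X\in[d]^n$, let $f(x)$ be the fraction of clients holding $x$. The estimator $\hat f$ is any function of the transcript, possibly biased or nonlinear. As in [1],

$$l_2=\max_{\mathbf X}\sum_x\mathbb E(\hat f(x)-f(x))^2,\qquad \widehat{MSE}=\max_{\mathbf X}\max_x\mathbb E(\hat f(x)-f(x))^2 .$$

**Definition 2.2.** A pair $(L,M)$ is *achievable* if some family of protocols satisfies

$$\limsup_{d\to\infty}\limsup_{n\to\infty}\frac{\lambda^2n\,l_2}{d}\le L,\qquad \limsup_{d\to\infty}\limsup_{n\to\infty}\lambda^2n\,\widehat{MSE}\le M.$$

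Since $l_2\le d\,\widehat{MSE}$, we only consider pairs with $L\le M$.

## 3. Count-Mean Sketch in Two Rounds

A report of CMS+RR names a bucket, that is, a subset of the dictionary. Every value lies in a random bucket with probability $1/m$, and the client favors buckets containing its own value by the factor $\beta$. We keep these two properties and fit the law of the bucket to a guess $P$ of the frequencies. The range $m$ need not be an integer.

### 3.1 Expectation and Variance

Let $\nu$ be a finite measure on a finite set of reports. Each report $z$ carries membership bits $b_x(z)\in\{0,1\}$ and a scale $\zeta(z)\ge0$. We require numbers $q_x,\Delta_x\ge0$ such that, integrating against $\nu$,

$$\int b_x=q_x+\Delta_x,\quad \int b_xb_y=q_xq_y\ \ (x\ne y),\quad \int\zeta b_x=q_x,\quad \int\zeta=\int\zeta^2=1.\tag{2}$$

Put $u_x=q_x(1-q_x)+\Delta_x$, assumed positive, and put $\rho_x=\Delta_x/u_x$ and $a_x=\lambda P(x)$. For some $a_0\ge0$, let $D=1+a_0\zeta+\sum_xa_xb_x$. We also require, for some $N>0$,

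$$\int b_xD=N\ \text{ for all }x,\qquad \int D=mN.\tag{3}$$

With $k=m+\lambda$, the mechanism and its decoders are

$$Q(z|y)=\frac{\nu(z)D(z)(1+\lambda b_y(z))}{kN},\qquad \theta_x=\frac1\lambda\left(\frac{kN(b_x-q_x\zeta)}{u_xD}-\rho_x\right).$$

By (3), each $Q(\cdot|y)$ is a probability distribution. The mechanism is $\epsilon$-LDP because $1+\lambda b_y\in\{1,\beta\}$. Define $W_x=\lambda^2\sum_yP(y)\operatorname{Var}(\theta_x|y)$.

**Lemma 3.1.** *We have $\mathbb E[\theta_x|y]=\mathbf 1\{x=y\}$ and*

$$W_x\le \frac{kN}{u_x}-\lambda a_x-2a_x\rho_x-\rho_x^2.\tag{4}$$

Proof: By (2), $\int(b_x-q_x\zeta)(1+\lambda b_y)=\Delta_x+\lambda u_x\mathbf 1\{x=y\}$, which gives the expectation.

Also, $\int(b_x-q_x\zeta)^2=u_x$ and $\sum_yP(y)(1+\lambda b_y)\le D$. The second moment of $\lambda\theta_x+\rho_x$, averaged over $y\sim P$, is therefore at most $kN/u_x$. Its squared conditional mean averages to $\lambda a_x+2a_x\rho_x+\rho_x^2$. ∎

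### 3.2 Optimizing the Sketch

A special case explains condition (1). Suppose that one value has frequency $(\alpha-1)/\lambda$ and the remaining mass is spread over very many values. Reserve one of $m=\sigma+2$ buckets for the frequent value and hash the others into the remaining buckets. The normalized variances are

$$W_{\rm frequent}=\beta+\alpha\sigma,\qquad W_{\rm rare}=\frac{k(k-\alpha)}{\sigma}.$$

Eliminating $\alpha$ gives $\sigma^2W_{\rm rare}+kW_{\rm frequent}=k(k\sigma+\beta)$. The next theorem shows that no other frequency vector adds a constraint to (1).

**Theorem 3.1.** *Let $(L,M)$ satisfy (1). For every $d$ and every distribution $P$ on $[d]$, there is a sketch of the above form such that:*

1. *$W_x\le M$ for every $x$;*
2. *$W_x\le L$ for all but at most $\lambda$ values $x$;*
3. *$\operatorname{Var}(\theta_x|y)=\operatorname{Var}(\theta_x|y')$ whenever $P(y)=P(y')$ and $x\notin\{y,y'\}$.*

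Appendix A contains the proof. The difficulty lies with values of intermediate frequency. They can be too numerous to receive their own buckets, while ordinary hashing gives them too much variance. We let each such value evict a small random fraction of the other values from its bucket.

### 3.3 Implementation

For $d\le2n^2$ and large $n$, the protocol has four steps.

1. A public random set of $n_1=\lceil n^{4/5}\rceil$ clients runs CMS+RR with $m=2$ and pairwise-independent hashing. Let $\tilde f$ be the average of their decoded reports.
2. The server finds a distribution $\tilde P$ nearest to $\tilde f$ in the maximum norm. It obtains $P$ by replacing the entries of $\tilde P$ on $J=\{y:\tilde P(y)\le n^{-1/5}\}$ with their average.
3. The other clients use the sketch of Theorem 3.1 for $P$.
4. The estimate $\hat f(x)$ is the average of all $n$ decoded reports for $x$.

For $d>2n^2$, all clients first apply one public pairwise-independent hash $\phi:[d]\to[d']$, where $d'\in[n^2,2n^2]$ is a power of two. If $\hat f'$ is the estimate for the hashed data, the server returns $(d'\hat f'(\phi(x))-1)/(d'-1)$.

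Each client reports once through an $\epsilon$-LDP mechanism, so the protocol is $\epsilon$-LDP.

**Theorem 3.2.** *If $(L,M)$ satisfies (1), this estimator is unbiased and*

$$\widehat{MSE}\le\frac{M+\delta_n}{\lambda^2n},\qquad l_2\le\frac{d(L+\delta_n)+\lambda M}{\lambda^2n},$$

*where $\delta_n=O(n^{-1/5}\sqrt{\log n})$. The implied constant depends only on $\epsilon$ and $M$.*

See Appendix B for the proof.

## 4. Optimality among All Frequency Estimators

The following lemma reduces an arbitrary protocol to a single measure on buckets. It is proved in Appendix C.

**Lemma 4.1.** *Fix $d$ and a distribution $P$ with full support. For each protocol there are numbers $R_x\le\widehat{MSE}$ with $\sum_xR_x\le l_2$, and a measure $\mu$ on $\{0,1\}^d$ with $\int(1+\lambda b_y)\,d\mu=1$ for all $y$, such that the following holds. For every $x$ and every fixed $v\in\mathbb R^d$ whose entries sum to zero,*

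$$\frac{v(x)^2}{\lambda^2\,[\,nR_x+P(x)(1-P(x))\,]}\le\int\frac{\langle v,b\rangle^2}{1+\lambda\langle P,b\rangle}\,d\mu+o(1).$$

*The error term vanishes as $n\to\infty$, uniformly over protocols. For a one-round protocol, one measure $\mu$ works for all $P$.*

Combining this lemma with Theorem 3.2 gives the main result.

**Theorem 4.1.** *A pair $(L,M)$ with $L\le M$ is achievable if and only if it satisfies (1). Every achievable pair is achieved by an unbiased two-round protocol.*

**Corollary 4.1.** *As $n,d\to\infty$ at any relative rate, the smallest worst-case MSE of any protocol is $(M^*+o(1))/(\lambda^2n)$, where*

$$M^*=\max\left\{4\beta,\ \max_{0\le\sigma\le\lambda}\frac{(\sigma+1)(\sigma+\beta)(\sigma+\beta+1)}{\sigma^2+\sigma+\beta+1}\right\}.$$

**Corollary 4.2.** *Let $e^{\epsilon^*}\approx21.81$ be the unique positive root of*

$$8\beta^4-151\beta^3-498\beta^2-319\beta-16.$$

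*The pair of separate optima $(4\beta,M^*)$ is achievable if and only if $\epsilon\le\epsilon^*$. This is also exactly the range in which $M^*=4\beta$.*

Appendix D proves these three statements.

## 5. Discussion

### 5.1 Necessity of Interaction

Let $M_1=\sqrt\beta(\sqrt\beta+1)^2$. Up to the rounding of $m$, the two sketches of [1] achieve $(M_1,M_1)$ and $(4\beta,(\beta+1)^2)$. Symmetric and asymmetric RAPPOR achieve these pairs without rounding [1]. Neither pair can be improved in one round, even by a biased or nonlinear decoder.

**Theorem 5.1.** *Suppose that one-round protocols achieve $(L,M)$. Then:*

1. *$M\ge M_1$;*
2. *if $M=M_1$, then $L\ge M_1$;*
3. *if $L=4\beta$, then $M\ge(\beta+1)^2$.*

*Moreover, $M^*<M_1$ for every $\epsilon>0$, and $M_1/M^*\to2$ as $\epsilon\to\infty$.*

The proof is in Appendix E. Since $M_1>4\beta$, one round never minimizes both losses.

### 5.2 Precision and Communication Cost

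The table evaluates the limiting pair $(n\,l_2/d,\ n\,\widehat{MSE})$ from the formulas above.

| Rounds | Loss minimized first | $e^\epsilon=4$ | $e^\epsilon=16$ | $e^\epsilon=100$ |
|---|---|---|---|---|
| One [1] | $l_2$ | (1.78, 2.78) | (0.284, 1.284) | (0.041, 1.041) |
| One [1] | $\widehat{MSE}$ | (2.00, 2.00) | (0.444, 0.444) | (0.123, 0.123) |
| Two | $l_2$ | (1.78, 1.78) | (0.284, 0.284) | (0.041, 0.131) |
| Two | $\widehat{MSE}$ | (1.78, 1.78) | (0.284, 0.284) | (0.065, 0.065) |

Pan observed that $n\,\widehat{MSE}$ of the $l_2$-optimal sketch tends to one as $\epsilon\to\infty$. Part of this floor is inherent. Setting $L=4\beta$ and $\sigma=t\lambda$ in (1), the best limit among all $l_2$-optimal protocols is

$$\max_{0\le t\le1}\frac{t(1-t)^2}{1+t}=\frac{71-17\sqrt{17}}{8}\approx0.113.$$

Reports can remain logarithmic in $d$, as in [1] and [6]. Our analysis uses the second-round mechanism only through the $2d^2+d$ sums $\sum_zQ(z|y)\theta_x(z)^i$ with $i\in\{0,1,2\}$. By Carathéodory's theorem for cones, we can reweight the reports so that at most $2d^2+d$ remain and all these sums are preserved. Reweighting also preserves LDP, so $2\log_2d+O(1)$ bits per report suffice.

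We do not claim that this compression is computationally efficient. The server must also broadcast the information needed to select the second-round mechanism.

## 6. Conclusion

Condition (1) describes the asymptotic trade-off between the two losses for all interactive LDP protocols. Up to $\epsilon^*\approx3.08$, the conflict seen in the Count-Mean Sketch comes entirely from using one round. Above $\epsilon^*$, privacy itself forces a trade-off. Two rounds are optimal in both regimes.

## Appendix A. Proof of Theorem 3.1

### A.1 The range and the reserved buckets

Let $\alpha=1+\max_xa_x\le\beta$, and set

$$\sigma=\min\{\lambda,(M-\beta)/\alpha\},\qquad m=\sigma+2,\qquad k=\sigma+\beta+1\le2\beta.$$

Let $h=1$ if $\sigma=\lambda$, and $h=\max\{1,(\beta+1-\alpha)/\sigma\}$ otherwise. Call $x$ *heavy* if $a_x\ge h$, and *light* otherwise. Since $\sum_xa_x=\lambda$, the number $K$ of heavy values is at most $\lambda$. Put $s=m-K$ and $A=\sum_{x\text{ light}}a_x$. We claim that

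$$k(h+1)\le L,\qquad \sigma+h\le k/2,\qquad sh\ge h+1+A.\tag{5}$$

If $\sigma=\lambda$, these follow from $k=2\beta$, $L\ge4\beta$ and $A\le\lambda-K$.

Otherwise $\alpha\sigma=M-\beta\ge3\beta$, so $\alpha,\sigma\ge3$. We check the claims in order.

- Condition (1) gives $k(k-\alpha)/\sigma\le L$. Together with $2k\le4\beta\le L$, this proves the first.
- The second is equivalent to $\sigma+2h\le\beta+1$, which is clear if $h=1$. If $h>1$, then $(\sigma-2)(h-1)\ge0$ gives $\sigma+2h\le\sigma h+2=\beta+3-\alpha\le\beta$.
- We have $k(h+1)\le M=\beta+\alpha\sigma\le k\alpha$, so the most frequent value is heavy. Hence $A\le\beta-\alpha-(K-1)h$. The third now follows from $\sigma h\ge\beta+1-\alpha$.

### A.2 The moments

Take $(q,\eta)$ in the rectangle $[1/s,\ h/(h+1)]\times[0,1/2]$, which is nonempty by (5). Define

$$g=(1-q)(h+1-h\eta),\qquad N=qg.$$

For heavy $x$, set $q_x=0$ and $\Delta_x=u_x=N/(1+a_x)$, so that $\rho_x=1$. For light $x$, set

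$$\rho_x=\frac{(a_x/(2h)-\eta)_+}{1-\eta}\le\frac12,\qquad u_x=\frac{q_x(1-q_x)}{1-\rho_x},\qquad\Delta_x=\rho_xu_x,$$

where $q_x$ solves

$$g(q-q_x)=(a_x+\rho_x)u_x.\tag{6}$$

The left side minus the right side is convex in $q_x$. It is positive at $0$, nonpositive at $q$ and negative at $1$. Thus there is a unique root in $[0,1]$. It lies in $(0,q]$ and depends continuously on $(q,\eta)$. Heavy values also satisfy (6).

With all sums taken over light values, define

$$Y=\sum u_x\rho_x^2,\qquad S=\sum u_xa_x\rho_x,\qquad T=\sum u_xa_x^2,$$

$$a_0=g-1-\sum a_xq_x,\qquad G=g(sq-1)-\tfrac52Y-S,\qquad C=\sum\Delta_x-\tfrac14(1-q)^2.$$

**Claim.** *Some $(q,\eta)$ gives $C\le0$, $G=0$ and $a_0\ge0$.*

Map $(q,\eta)$ to the point of the rectangle nearest to $(q-G,\eta+C)$. By Brouwer's theorem, this map has a fixed point. At $\eta=1/2$, every light $\rho_x$ vanishes and $C<0$. The fixed point therefore has $\eta<1/2$, $C\le0$ and $\eta C=0$.

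Multiplying (6) by $a_x$ and summing gives $ga_0=g(g-1-Aq)+T+S$. Together with the third inequality of (5), this yields

$$hG+ga_0\ge T-\tfrac52hY-(h-1)S-h\eta(h+1-h\eta)(1-q)^2.$$

Since $\eta C=0$, we may replace $(1-q)^2$ by $4\sum u_x\rho_x$. The right side then equals $h^2\sum u_x\Phi_x$, where, writing $w=a_x/h$ and $\rho=\rho_x$,

$$\Phi_x=w^2-4\eta(1-\eta)\rho-\Big(1-\frac1h\Big)w\rho-\frac1h\Big(\frac52\rho^2+4\eta\rho\Big).$$

If $\rho=0$, then $\Phi_x\ge0$. Otherwise $w/2=\eta+(1-\eta)\rho=\rho+t$, where $t=\eta(1-\rho)\ge\eta/2$. Consequently,

$$4\eta(1-\eta)\rho\le\frac{w^2}4,\qquad w\rho\le\frac{w^2}2,$$

$$\frac52\rho^2+4\eta\rho\le\frac52\rho^2+8t\rho\le3(\rho+t)^2=\frac{3w^2}4.$$

So $\Phi_x\ge0$ again, and we conclude that $hG+ga_0\ge0$.

If $G>0$, the fixed point has $q=1/s$, where $G\le0$ by definition. If $G<0$, it has $q=h/(h+1)$, where $g\le1$ and $a_0\le0$, contradicting $hG+ga_0\ge0$. Hence $G=0$, and then $a_0\ge0$. This proves the claim, and we fix these parameters.

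### A.3 A measure with these moments

Let $\tau=(1+q)/2$ and $p_x=q_x+\Delta_x$. For each light $x$, define a measure and a function $\zeta_x$ on two points:

| Point | Mass | $\zeta_x$ |
|---|---|---|
| $\chi_x=1$ | $p_x/\tau$ | $q_x/p_x$ |
| $\chi_x=0$ | $\dfrac{p_x(\tau-q_x)^2}{\tau(\tau p_x-q_x^2)}$ | $\dfrac{\tau p_x-q_x^2}{p_x(\tau-q_x)}$ |

Direct calculation gives

$$\int\zeta_x=\int\zeta_x^2=1,\qquad \int\chi_x\zeta_x=\frac{q_x}\tau,\qquad 0\le\zeta_x\le1+\frac{\Delta_x}{\tau-q}.$$

The total mass is $1+\Delta_x^2/(\tau p_x-q_x^2)$. This is at most $1+2u_x\rho_x^2$, because $\tau p_x-q_x^2=q_x(\tau-q_x)+\tau\Delta_x\ge u_x/2$.

Take the product of these measures and set $\zeta=\prod_x\zeta_x$. Given $\chi$, set the heavy bits to zero and draw the light bits independently, with

$$\Pr(b_x=1\mid\chi)=\tau\chi_x\prod_{y\ne x}\zeta_y.$$

These are probabilities, since $C\le0$ bounds them by $\tau e^{(1-q)/2}=\tau e^{1-\tau}\le1$. Integrating factor by factor verifies (2) for the light values.

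The product measure has mass at most $e^{2Y}\le1+\frac52Y$, because $C\le0$ and $\rho_x\le1/2$ imply $Y\le1/8$. Raise its mass to exactly $1+\frac52Y$ by adding a report on which $\zeta$ and all bits vanish. For each heavy $x$, also add a report of mass $\Delta_x$ on which $\zeta=0$ and only $b_x$ is nonzero. Now (2) holds for all values.

Finally, (6) and $G=0$ give

$$\int b_xD=gq_x+\Delta_x+a_xu_x=N,\qquad \int D=g+\tfrac52Y+S+KN=mN.$$

This is (3). The construction is invariant under permutations that preserve $P$, which proves item 3 of the theorem.

### A.4 The variances

For heavy $x$, (4) gives

$$W_x\le k(1+a_x)-(\lambda+2)a_x-1=\beta+(1+a_x)\sigma\le M.$$

For light $x$, abbreviate $a=a_x$, $\rho=\rho_x$, $j=a+\rho$ and $r=N/u_x$. If $r\le2$, then (4) and (5) give $W_x\le2k\le L$.

Suppose that $r>2$. By (6), $q_x=q(1-j/r)$, so $j<r$. Substituting this into the definition of $u_x$ gives

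$$(1-\rho)(h+1-h\eta)=r-j+\frac q{1-q}\,j\Big(1-\frac jr\Big).$$

Since $q\ge1/m$, we have $q/(1-q)\ge1/(\sigma+1)\ge2/k$. The last term is therefore at least $(2j-j^2)/k$. Inserting the resulting bound on $r$ into (4), and using $j\ge a$, we obtain

$$W_x\le k\big[h+1-h(\eta+(1-\eta)\rho)\big]+a(\sigma+a).$$

The definition of $\rho$ gives $h(\eta+(1-\eta)\rho)\ge a/2$. Also, $\sigma+a\le\sigma+h\le k/2$ by (5). Hence $W_x\le k(h+1)\le L$. ∎

## Appendix B. Proof of Theorem 3.2

First let $d\le2n^2$. Let $f_1$ and $f_2$ be the empirical distributions of the clients in the two rounds. Each first-round decoded report is unbiased and has absolute value $(\beta+1)/\lambda$. Also, $f_1-f_2=\frac n{n-n_1}(f_1-f)$.

Put $\delta=\|\tilde P-f_2\|_\infty$. Hoeffding's inequality, for independent variables and for sampling without replacement, and a union bound give

$$\mathbb E\delta\le2\,\mathbb E\|\tilde f-f_2\|_\infty=O(n^{-2/5}\sqrt{\log n}).$$

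Condition on the first round and write $V_x(y)=\operatorname{Var}(\theta_x|y)$. By LDP,

$$0\le V_x(y)\le\beta\sum_{y'}P(y')\,\mathbb E[\theta_x^2|y']\le B:=\beta(M/\lambda^2+1).$$

By item 3 of Theorem 3.1, $V_x$ is constant on $J\setminus\{x\}$. At most $n^{1/5}$ values lie outside $J$, and $P=\tilde P$ on them. Moreover, $|P(x)-\tilde P(x)|\le n^{-1/5}$. Since $f_2-P$ sums to zero, we may subtract the constant from $V_x$ to get

$$\Big|\sum_y(f_2(y)-P(y))V_x(y)\Big|\le B\big[(n^{1/5}+1)\delta+n^{-1/5}\big].$$

The second-round error has conditional mean zero. Thus $\hat f$ is unbiased and the errors of the two rounds are uncorrelated. The first round contributes $O(n_1/n^2)$ to the MSE, so

$$\lambda^2n\,\mathbb E(\hat f(x)-f(x))^2\le\mathbb EW_x+O(n^{-1/5}\sqrt{\log n}).$$

Both bounds now follow from Theorem 3.1.

For $d>2n^2$, the total frequency of the other values colliding with $x$ lies in $[0,1]$ and has mean $(1-f(x))/d'$. The corrected estimator is therefore unbiased. Hashing adds at most $1/d'$ to the variance, and the correction multiplies it by $1+O(n^{-2})$.

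The largest fiber of $\phi$ has expected size at most $\sqrt{d+d^2/d'}=O(d/n)$. Hence only $O(d/n)$ values, in expectation, hash to the exceptions in item 2 of Theorem 3.1. All these effects are absorbed in $\delta_n$. ∎

## Appendix C. Proof of Lemma 4.1

Let $\kappa=n^{1/3}$, with $n$ large enough that $\kappa P(y)\ge3$ for all $y$. Draw $\Theta$ from the Dirichlet density $\pi$ with parameters $\kappa P$, and draw the dataset i.i.d. from $\Theta$. Let $R_x=\mathbb E(\hat f(x)-f(x))^2$ under this prior. These numbers satisfy the stated bounds, and we may assume that $R_x$ is finite.

Given the dataset, $\Theta(x)$ is independent of the transcript and has mean $(nf(x)+\kappa P(x))/(n+\kappa)$. Thus $\hat\Theta=(n\hat f(x)+\kappa P(x))/(n+\kappa)$ satisfies

$$\mathbb E(\hat\Theta-\Theta(x))^2\le R_x+\mathbb E\operatorname{Var}(\Theta(x)|\mathbf X)\le R_x+\frac{P(x)(1-P(x))}n.\tag{7}$$

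The last step bounds the expected posterior variance by $\mathbb E(f(x)-\Theta(x))^2$.

Let $I(\Theta)$ be the Fisher information of the transcript in direction $v$. Since $\pi$ vanishes on the boundary of the simplex, integration by parts and Cauchy–Schwarz give the van Trees inequality

$$v(x)^2\le\mathbb E(\hat\Theta-\Theta(x))^2\cdot\big[\mathbb EI(\Theta)+\mathbb E(\partial_v\log\pi)^2\big].\tag{8}$$

Here $\partial_v\log\pi=\sum_yv(y)(\kappa P(y)-1)/\Theta(y)$ and $\mathbb E\,\Theta(y)^{-2}=O(1)$. The prior term is therefore $O(\kappa^2)=o(n)$.

Fix the public coins. As the private coins are independent, a transcript $z$ has probability of the form $\prod_iw_i(z,X^{(i)})$. Its score is $\sum_i\langle v,w_i(z,\cdot)\rangle/\langle\Theta,w_i(z,\cdot)\rangle$. The expected product of two distinct summands $i,i'$ is

$$\sum_{y,y'}v(y)v(y')\sum_z\Pr(z\mid X^{(i)}=y,X^{(i')}=y',\Theta)=0.$$

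The information therefore equals

$$\sum_i\sum_z\frac{\langle v,Q_i(z|\cdot)\rangle^2}{\langle\Theta,Q_i(z|\cdot)\rangle},\qquad Q_i(z|y)=\Pr(z\mid X^{(i)}=y,\Theta).$$

Each $Q_i$ is $\epsilon$-LDP, so each vector $Q_i(z|\cdot)$ is a nonnegative combination of the vectors $\mathbf 1+\lambda b$ with $b\in\{0,1\}^d$. Summing the coefficients over $z$ gives a measure $\mu_i$ with $\int(1+\lambda b_y)\,d\mu_i=1$ for all $y$.

The function $w\mapsto\langle v,w\rangle^2/\langle\Theta,w\rangle$ is convex and homogeneous of degree one, hence subadditive. So client $i$ contributes at most

$$\lambda^2\int\frac{\langle v,b\rangle^2}{1+\lambda\langle\Theta,b\rangle}\,d\mu_i.$$

Replacing $\Theta$ by $P$ in the denominator changes this by $O(\|\Theta-P\|_1)$, which has expectation $o(1)$. Let $\mu$ be the average of $\mu_i$ over $i$, $\Theta$ and the public coins. The lemma follows from (7) and (8).

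In one round, the information formula also holds with $Q_i$ equal to client $i$'s own mechanism. Then $\mu$ does not depend on $P$. ∎

## Appendix D. Proof regarding the Trade-off

### D.1 Theorem 4.1

Theorem 3.2 proves sufficiency. For necessity, let $(L,M)$ be achievable, and write $\mathbf e_x$ for the point mass at $x$.

Let $U$ be uniform on $[d]$ and put $q=\langle U,b\rangle$. Apply Lemma 4.1 with $P=U$ and $v=\mathbf e_x-U$. The average of $(b_x-q)^2$ over $x$ is $q(1-q)$, so Jensen's inequality gives

$$\frac{(1-1/d)^2}{\lambda^2(n\,l_2+1)/d}\le\int\frac{q(1-q)}{(1+\lambda q)^2}\,d\bar\mu+o(1),\tag{9}$$

where $\bar\mu=(1+\lambda q)\mu$ is a probability measure. The integrand is at most $1/(4\beta)$, with equality only at $q=1/(\beta+1)$. Hence $L\ge4\beta$.

Suppose that the second part of (1) fails at some $\sigma$, which must be positive. Set $\alpha=(M-\beta)/\sigma>3$. The failure says that

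$$L':=\frac{k(k-\alpha)}\sigma>L.$$

Since $L\ge4\beta\ge2k$, it follows that $\beta+1-\alpha>\sigma$. Then $\sigma\ge3\beta/\alpha>1$, and so $\alpha<\beta$.

Now let $U$ be uniform on $\{2,\dots,d\}$, put $q=\langle U,b\rangle$, and take

$$P=\frac{\alpha-1}\lambda\,\mathbf e_1+\frac{\beta-\alpha}\lambda\,U,\qquad D=1+(\alpha-1)b_1+(\beta-\alpha)q.$$

Apply Lemma 4.1 with $v=\mathbf e_x-U$, once for $x=1$ and once averaged over $x\ge2$. Note that $M+(\alpha-1)(\beta-\alpha)=\alpha(k-\alpha)$. Up to terms that vanish as $n\to\infty$ and then $d\to\infty$, we obtain

$$\frac1{\alpha(k-\alpha)}\le\int\frac{(b_1-q)^2}D\,d\mu,\qquad \frac1L\le\int\frac{q(1-q)}D\,d\mu.\tag{10}$$

Define

$$c=\frac{\beta+1}{k^2},\qquad \gamma=c(2k-\alpha)-1=\frac{(\beta+1)(\beta+1-\alpha)-\sigma^2}{k^2}>0,$$

$$\ell=c+(\gamma-c)b_1+(\beta c-\gamma)q.$$

The function $\ell$ is a linear combination of $1+\lambda b_1$ and $1+\lambda q$ with coefficients summing to $c$. Thus $\int\ell\,d\mu=c$. Expanding separately at $b_1=0$ and $b_1=1$ verifies the identity

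$$D\ell-q(1-q)-\alpha\gamma(b_1-q)^2=c\big(1-b_1-(\sigma+1)q\big)^2+ck(2\beta-k)\,b_1q.$$

The right side is nonnegative because $k\le2\beta$. Divide by $D$, integrate, and use (10):

$$\frac1L\le c-\frac\gamma{k-\alpha}=\frac\sigma{k(k-\alpha)}=\frac1{L'}.$$

This contradicts $L'>L$. ∎

### D.2 Corollary 4.1

Since $k\sigma+\beta=(\sigma+1)(\sigma+\beta)$, the pair $(M,M)$ satisfies (1) exactly when $M\ge M^*$. Theorem 3.2 gives the upper bound uniformly in $d$.

Suppose that $\lambda^2n\,\widehat{MSE}\le M<M^*$ along some sequence with $n,d\to\infty$. Restrict these protocols to any fixed dictionary. Both normalized losses are then at most $M$ for infinitely many $n$. This is all that D.1 uses, so $(M,M)$ satisfies (1), a contradiction. ∎

### D.3 Corollary 4.2

If $M^*>4\beta$, then $(M^*,M^*)$ gives equality in (1) at some $\sigma>0$, so $(4\beta,M^*)$ violates (1). Thus $(4\beta,M^*)$ is achievable exactly when $M^*=4\beta$. By (1), this means that

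$$\sigma(\lambda-\sigma)^2-\beta(3\beta+3-\sigma)\le0\quad\text{for all }\sigma\in[0,\lambda].\tag{11}$$

With $\sigma=t\lambda$, this reads

$$t(1-t)^2\le\frac{(\lambda+1)((3-t)\lambda+6)}{\lambda^3}.$$

The right side decreases strictly from infinity to zero as $\lambda$ grows. Hence (11) holds exactly up to a threshold.

The cubic in (11) is negative at both ends of $[0,\lambda]$, so at the threshold it has a double root. Its discriminant is $\beta(8\beta^4-151\beta^3-498\beta^2-319\beta-16)$, which has exactly one positive root by Descartes' rule of signs. ∎

## Appendix E. Proof of Theorem 5.1

Let $U$ be uniform on $[d]$, with $q$ and $\bar\mu$ as in (9). Fix $t\in(0,1)$. For each $x$, apply Lemma 4.1 with $P=t\mathbf e_x+(1-t)U$ and $v=\mathbf e_x-U$. In one round, $\mu$ is the same in all these applications and in (9), so we may average over $x$.

Put $D_0=1+\lambda(1-t)q$ and $D_1=D_0+\lambda t$. The averaged integrand is

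$$\frac{q(1-q)^2}{D_1}+\frac{(1-q)q^2}{D_0}=\frac{q(1-q)(1+\lambda q)}{D_0D_1}.$$

Letting $d\to\infty$ with $n$ growing fast enough, we obtain

$$\frac1{M+\lambda^2t(1-t)}\le\int\frac{q(1-q)}{D_0D_1}\,d\bar\mu+o(1).\tag{12}$$

**Items 1 and 2.** For $t=1/2$,

$$D_0D_1=\Big(M_1+\frac{\lambda^2}4\Big)q(1-q)+\frac{\beta+1}2\big(1-(1+\sqrt\beta)q\big)^2.$$

Thus (12) gives $M\ge M_1$. If $M=M_1$, it forces $q\to1/(1+\sqrt\beta)$ in $\bar\mu$-probability. The integral in (9) then tends to $1/M_1$, so $L\ge M_1$.

**Item 3.** If $L=4\beta$, then (9) forces $q\to1/(\beta+1)$ in $\bar\mu$-probability. Substituting this limit into (12) and letting $t\to1$ gives $M\ge(\beta+1)^2$.

**Comparison with $M^*$.** We have $4\beta<M_1$, so assume that $M^*>4\beta$. At a maximizing $\sigma$, write

$$M^*=\beta+\alpha\sigma=\frac{k(k-\alpha)}\sigma.$$

As in D.1, $3<\alpha<\beta$. If $\sigma\le\sqrt\beta$, then $M^*\le\beta+\beta^{3/2}<M_1$. Otherwise $M^*<(\beta+\sigma)^2/\sigma\le M_1$, because $(\beta+\sigma)^2/\sigma$ decreases on $[\sqrt\beta,\beta]$.

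Finally, let $\beta\to\infty$. The choice $\sigma=\sqrt\beta$ gives $M^*\ge(\frac12-o(1))\beta^{3/2}$. For every $\sigma>0$,

$$\frac{k(k\sigma+\beta)}{\sigma^2+k}\le\beta+\min\Big\{\frac{k^{3/2}}2,\ \frac{4\beta^2}\sigma\Big\}.$$

Use the first term of the minimum for $\sigma\le8\sqrt\beta$ and the second otherwise. This gives $M^*\le(\frac12+o(1))\beta^{3/2}$. Since $M_1\sim\beta^{3/2}$, the ratio $M_1/M^*$ tends to two. ∎
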